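# A sharp cube-root threshold for a parallel half-space method for split equality variational inequalities with Lipschitz pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A/Gojjam, Wega and Worku proposed a viscosity method that averages a projection onto the feasible set with projections onto half-spaces found by a line search. Its iterates can be infeasible, and the half-spaces can then exclude every solution. We study how much weight these half-spaces may receive. Let $\lambda_n$ be their total weight, $\alpha_n$ the viscosity parameter and $\mu$ the line search constant. Take two equally weighted mappings in each space, $L>\mu$, $\alpha_n=n^{-a}$ and $\lambda_n=n^{-b}$, with $0<a\le1$ and $b>0$. The method converges strongly to the intended solution of every solvable, weakly continuous, $L$-Lipschitz pseudomonotone problem, for all contractions, starting points and starting indices, if and only if $a/3<b<a$. For $b<a/3$ it can diverge even for monotone mappings. For any constant positive weights it can converge to an infeasible point, so the published convergence theorem is false as stated. Without Lipschitz continuity, no choice of positive weights guarantees bounded iterates. Starting the line search at a feasible point restores the theorem.

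*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Keywords.* Split equality problem, variational inequality, pseudomonotone mapping, line search, counterexample.

## 1. Introduction

In the split equality problem of Moudafi [9], one looks for points of two convex sets whose images under two linear mappings agree. Here each set is the common solution set of finitely many variational inequalities, with mappings that are pseudomonotone in the sense of Karamardian [5].

Iusem and Svaiter [4] in 1997 and Solodov and Svaiter [12] in 1999 solved variational inequalities without Lipschitz continuity by searching along a segment for a separating half-space. Their methods return to the feasible set after each cut. Reich et al. [10] obtained strongly convergent methods of this type in Hilbert spaces in 2021. Kwelegano, Zegeye and Boikanyo [7] treated the split equality problem for non-Lipschitz pseudomonotone mappings in 2022.

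In 2024, A/Gojjam, Wega and Worku [1] proposed a parallel scheme for finite families. It projects onto the half-spaces themselves, averages the results with one feasible point, and applies a viscosity step [8]. They state that it converges strongly whenever all weights are bounded away from zero. However, the average need not be feasible, while the proofs of their Lemmas 3.2 and 3.3 use feasibility.

This raises the question of which weights make the scheme work. Write $\lambda_n$ for the total weight of the half-spaces, $\alpha_n$ for the viscosity parameter and $\mu$ for the line search constant. Under Assumption 1 below, we prove the following.

- For Lipschitz mappings and parameters with comparable consecutive terms, the scheme converges if $\alpha_n=o(\lambda_n)$ and $\lambda_n=o(\alpha_n^{1/3})$ (Theorem 3.3).
- For power sequences and any Lipschitz constant $L>\mu$, both conditions are necessary (Theorem 3.4 and Corollary 3.5). The exponent $1/3$ cannot be lowered even for monotone mappings (Theorem 3.6).
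- Constant positive weights work for all $L$-Lipschitz pairs exactly when $L\le\mu$, in which case the line search never backtracks (Theorems 3.3 and 3.7).
- No positive weights work on the whole class considered in [1] (Theorem 3.8).

In particular, Theorems 3.5–3.7 and Corollary 3.8 of [1] fail as stated.

Vanishing operator steps are a known way to control infeasibility; see Fukushima [3] and Wang and Bertsekas [13]. Lower limits on a vanishing resolvent parameter in viscosity methods are studied in [15], and our condition $\alpha_n=o(\lambda_n)$ is of that familiar kind. We know of no earlier counterpart of the sharp upper limit $\alpha_n^{1/3}$.

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Definition 1.1.** A mapping $T:H\to H$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ always implies $\langle Ty,y-x\rangle\ge0$.

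Monotone mappings are pseudomonotone, and multiplication by a positive function preserves pseudomonotonicity.

**Definition 1.2.** $VI(C,T)$ is the set of $p\in C$ with $\langle Tp,x-p\rangle\ge0$ for all $x\in C$.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$. For positive quantities, $f\asymp g$ means that $f/g$ and $g/f$ are bounded. The metric projection satisfies, for $x\in H$ and $v\in C$,
$$\langle x-P_Cx,v-P_Cx\rangle\le0,\qquad \|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2.\tag{1}$$

**Lemma 2.1 ([2]).** *If $T$ is continuous and pseudomonotone, then $p\in C$ belongs to $VI(C,T)$ if and only if $\langle Tv,v-p\rangle\ge0$ for all $v\in C$. Hence $VI(C,T)$ is closed and convex.*

**Lemma 2.2 ([14]).** *Suppose $V_n\ge0$ and $V_{n+1}\le(1-c_n)V_n+c_nb_n$ for large $n$, where $c_n\in(0,1)$, $\sum c_n=\infty$ and $\limsup b_n\le0$. Then $V_n\to0$.*

**Lemma 2.3.** *Let $\ell'>0$, $X\subset\mathbb R^d$ and $G:X\to\mathbb R^d$. If*
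$$\|Gx-Gy\|^2\le\ell'\langle Gx-Gy,x-y\rangle\quad(x,y\in X),\tag{2}$$
*then $G$ has a monotone $\ell'$-Lipschitz extension to $\mathbb R^d$.*

Indeed, (2) says that $I-2G/\ell'$ is nonexpansive, so Kirszbraun's theorem [6] applies. This way of constructing operators is familiar from performance estimation [11].

## 3. Main results

Let $C\subset H_1$ and $D\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear mappings between real Hilbert spaces.

**Assumption 1.**

- **A1.** The mappings $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$, $1\le i\le m$, are pseudomonotone and uniformly continuous on bounded sets. Each is sequentially weakly continuous or monotone.
- **A2.** $\Omega=\{(p,q):p\in\bigcap_iVI(C,T_i),\ q\in\bigcap_iVI(D,S_i),\ Ap=Bq\}$ is nonempty.
- **A3.** $\iota\in(0,1)$, $\mu,\delta>0$ and $\delta\mu<1$.
- **A4.** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
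- **A5.** $g_1,g_2$ are contractions of $H_1,H_2$ with constant $k<1$. We put $g(x,t)=(g_1x,g_2t)$.
- **A6.** $\inf\gamma_n>0$ and $\gamma_n(\|A^*r_n\|^2+\|B^*r_n\|^2)\le\|r_n\|^2$, where $r_n=Ax_n-Bt_n$.
- **A7.** The weights $\beta_{i,n}$ are positive and $\lambda_n=\sum_i\beta_{i,n}<1$. We put $\theta_n=1-\lambda_n$.

Given $T$, $C$ and $x$, put $z=P_C(x-\delta Tx)$ and $d=x-z$. Let $\Upsilon$ be the first of $1,\iota,\iota^2,\dots$ such that
$$\langle Tx-T(x-\Upsilon d),d\rangle\le\mu\|d\|^2.\tag{3}$$
It exists by continuity. Put
$$y=x-\Upsilon d,\qquad \Pi_{T,C}(x)=\{x':\langle Ty,x'-y\rangle\le0\}.$$
The projection of $x$ onto this set is
$$U_Tx=x-\frac{\Upsilon\langle Ty,d\rangle_+}{\|Ty\|^2}\,Ty,\tag{4}$$
with $U_Tx=x$ if $Ty=0$.

**Algorithm 1 ([1]).** Choose a starting index $n=n_0$ and a point $(x_{n_0},t_{n_0})$.

**Step 1.** Form $C_{i,n}=\Pi_{T_i,C}(x_n)$ and $D_{i,n}=\Pi_{S_i,D}(t_n)$.

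**Step 2.** Put $p_{i,n}=P_{C_{i,n}}x_n$ and $q_{i,n}=P_{D_{i,n}}t_n$.

**Step 3.** Put $a_n=P_C(x_n-\gamma_nA^*r_n)$, $b_n=P_D(t_n+\gamma_nB^*r_n)$ and
$$W_n=\theta_n(a_n,b_n)+\sum_i\beta_{i,n}(p_{i,n},q_{i,n}).$$

**Step 4.** Put $(x_{n+1},t_{n+1})=\alpha_ng(x_n,t_n)+(1-\alpha_n)W_n$ and repeat.

**Algorithm 2.** Proceed in the same way, with $C_{i,n}=\Pi_{T_i,C}(P_Cx_n)$ and $D_{i,n}=\Pi_{S_i,D}(P_Dt_n)$.

We have corrected two misprints of [1]. There $b_n$ is printed with $P_C$, and the normal of the half-space is printed as $y-Ty$. The proofs in [1] use the normal $Ty$, and the printed one would ignore the mapping $T=I$ altogether. Changing $n_0$ merely shifts the parameter sequences.

We say that a run *succeeds* if $(x_n,t_n)$ converges strongly to the unique point $\zeta^*=P_\Omega g(\zeta^*)$.

### 3.1. Convergence

The first lemma bounds the error caused by searching from an infeasible point.

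**Lemma 3.1.** *Let $T$ be continuous and pseudomonotone, $h=\operatorname{dist}(x,C)$, $s=\|x-U_Tx\|$ and $p\in VI(C,T)$. Then*
$$(1-\delta\mu)\|d\|^2\le\delta\langle Ty,d\rangle+h(\|d\|+\delta\|Tx\|).\tag{5}$$
*If $y\in C$, then $p\in\Pi_{T,C}(x)$. If $T$ is $L$-Lipschitz, there is $K=K(L,\delta,\mu)$ such that, for all $x\in H$,*
$$\|U_Tx-p\|^2\le\|x-p\|^2-s^2+Kh\|x-p\|.\tag{6}$$

*Proof.* By (1), $\langle d-\delta Tx,\ d-(x-P_Cx)\rangle\le0$. Hence
$$\|d\|^2\le\delta\langle Tx,d\rangle+h(\|d\|+\delta\|Tx\|),$$
and (3) gives (5). The second assertion follows from Lemma 2.1.

For (6), assume $s>0$ and put $\nu=Ty/\|Ty\|$. Since $U_Tx=x-s\nu$ and $\langle\nu,U_Tx-y\rangle=0$,
$$\|U_Tx-p\|^2=\|x-p\|^2-s^2+2s\langle\nu,p-y\rangle.$$
Insert $h\le\|d\|$ and $\|Tx\|\le\|Ty\|+L\|d\|$ in (5). This gives
$$s\le\|d\|\le K_1(\|Ty\|+h),\qquad K_1=\frac{2\delta+1+\delta L}{1-\delta\mu}.$$
Let $\bar y=P_Cy$. Convexity of the distance gives $\|y-\bar y\|\le h$, so Lemma 2.1 yields $\langle Ty,p-\bar y\rangle\le Lh\|p-\bar y\|$. Therefore
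$$s\langle\nu,p-y\rangle\le sh+K_1(\|Ty\|+h)\langle\nu,p-\bar y\rangle_+\le sh+K_1(L+1)h\|p-\bar y\|.$$
Finally, $p=P_C(p-\delta Tp)$ implies $\|z-p\|\le(1+\delta L)\|x-p\|$. Thus $s$ and $\|p-\bar y\|$ are at most $(2+\delta L)\|x-p\|$, and (6) follows. □

**Lemma 3.2.** *Let $T$ be as in A1. If $x_n\rightharpoonup\bar x$, $\operatorname{dist}(x_n,C)\to0$ and $x_n-U_Tx_n\to0$, then $\bar x\in VI(C,T)$.*

*Proof.* We adapt the usual argument for feasible iterates; compare [10]. Clearly $\bar x\in C$, and $Tx_n,d_n,Ty_n$ are bounded.

Suppose $\|d_n\|$ is bounded away from zero on a subsequence. By (5), so is $\langle Ty_n,d_n\rangle$ eventually, and (4) forces $\Upsilon_n\to0$. Failure of (3) at $\Upsilon_n/\iota$ then contradicts uniform continuity. Hence $d_n\to0$, and (1) gives
$$\liminf\langle Tx_n,v-x_n\rangle\ge0\qquad(v\in C).$$

If $T$ is monotone, this implies $\langle Tv,v-\bar x\rangle\ge0$. If $T$ is sequentially weakly continuous, we may assume $T\bar x\ne0$, so that $\liminf\|Tx_n\|>0$. Put
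$$v_n=v+\langle Tx_n,x_n-v\rangle_+\frac{Tx_n}{\|Tx_n\|^2}.$$
Then $v_n\to v$ and $\langle Tx_n,v_n-x_n\rangle\ge0$. Thus $\langle Tv_n,v_n-x_n\rangle\ge0$, and again $\langle Tv,v-\bar x\rangle\ge0$. Apply Lemma 2.1. □

**Theorem 3.3.** *Let Assumption 1 hold. Suppose that $\alpha_n/\lambda_n\to0$, and that $\theta_n\ge\rho$ and $\beta_{i,n}\ge\rho\lambda_n$ for some $\rho>0$. Every run succeeds in each of the following cases.*

*(i) Algorithm 2 is used.*

*(ii) Algorithm 1 is used and all $T_i,S_i$ are $\mu$-Lipschitz.*

*(iii) Algorithm 1 is used, all $T_i,S_i$ are Lipschitz, $\alpha_{n+1}\asymp\alpha_n$, $\lambda_{n+1}\asymp\lambda_n$, and $\lambda_n^3/\alpha_n\to0$.*

*Proof.* Put $\zeta_n=(x_n,t_n)$, $R_n=\|\zeta_n-\zeta^*\|$, $M=\|g\zeta^*-\zeta^*\|$ and $h_n=\operatorname{dist}(\zeta_n,C\times D)$. Let $\hat\zeta_n=\zeta_n-\gamma_n(A^*r_n,-B^*r_n)$, and define
$$J_n=\gamma_n\|r_n\|^2+\|(a_n,b_n)-\hat\zeta_n\|^2,$$
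$$s_n^2=\sum_i\frac{\beta_{i,n}}{\lambda_n}\|(p_{i,n},q_{i,n})-\zeta_n\|^2,\qquad E_n=\theta_nJ_n+s_n^2.$$
By A6 and (1),
$$\|(a_n,b_n)-\zeta^*\|^2\le R_n^2-J_n,\qquad h_n^2\le\|(a_n,b_n)-\zeta_n\|^2\le2J_n.\tag{7}$$
Convexity and Lemma 3.1 give
$$\|W_n-\zeta^*\|^2\le R_n^2-\lambda_nE_n+K\lambda_nh_nR_n.$$
In cases (i) and (ii) all accepted search points are feasible, so by (1) we may take $K=0$.

Put $\chi_n=\langle g\zeta^*-\zeta^*,\zeta_{n+1}-\zeta^*\rangle$. Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $v=\alpha_n(g\zeta^*-\zeta^*)$ to obtain
$$R_{n+1}^2\le\bigl(1-(1-k^2)\alpha_n\bigr)R_n^2-(1-\alpha_n)\lambda_nE_n+K\lambda_nh_nR_n+2\alpha_n\chi_n.\tag{8}$$

In case (iii) we have $\lambda_n\to0$, so (7) gives $h_n+s_n\le2\sqrt{E_n}$ for large $n$. Since $(a_n,b_n)$ is feasible,
$$h_{n+1}\le\lambda_n(h_n+s_n)+\alpha_n\|g\zeta_n-\zeta^*\|\le2\lambda_n\sqrt{E_n}+\alpha_n(R_n+M).$$
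Set $e_n=\frac14\lambda_nE_n+\lambda_n\alpha_n(R_n+M)^2$. The Cauchy–Schwarz inequality gives $h_{n+1}^2\le(16\lambda_n+\alpha_n/\lambda_n)e_n$. Consequently,
$$K\lambda_nh_nR_n\le\tfrac12e_{n-1}+\tfrac12K^2\lambda_n^2\Bigl(16\lambda_{n-1}+\frac{\alpha_{n-1}}{\lambda_{n-1}}\Bigr)R_n^2=\tfrac12e_{n-1}+o(\alpha_n)R_n^2.\tag{9}$$
This is where $\lambda_n^3=o(\alpha_n)$ is needed. In cases (i) and (ii), set $e_n=0$.

Let $V_n=R_n^2+e_{n-1}$ and $c=(1-k^2)/2$. In all cases we get, for large $n$,
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n\Bigl(2\chi_n+\varepsilon_n-\frac{\lambda_nE_n}{2\alpha_n}\Bigr),\tag{10}$$
where $\varepsilon_n=2\lambda_nM^2$ in case (iii) and $\varepsilon_n=0$ otherwise. If $n$ is large and $V_{n+1}\ge V_n$, then (10) gives $cV_{n+1}\le2M\sqrt{V_{n+1}}+1$. Hence $\{V_n\}$ is bounded.

Suppose the last bracket in (10) exceeds a positive constant along a subsequence. There $E_n=O(\alpha_n/\lambda_n)\to0$. Thus $r_n$, $h_n$, $(p_{i,n},q_{i,n})-\zeta_n$ and $\zeta_{n+1}-\zeta_n$ tend to zero. By Lemma 3.2, applied in case (i) to $P_Cx_n$ and $P_Dt_n$, every weak cluster point of the subsequence lies in $\Omega$. Then (1) gives $\limsup\chi_n\le0$ along it, a contradiction. Lemma 2.2 now yields $V_n\to0$. □

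### 3.2. Sharpness of the cube root

From now on $\iota,\mu,\delta$ are arbitrary parameters satisfying A3. Given $L>\mu$, fix
$$\mu<\ell<\min\{L,\mu/\iota,1/\delta\},\qquad\kappa=1-\iota\delta\ell\in(0,1).$$
All examples are finite-dimensional, so continuity and pseudomonotonicity imply A1. Unless stated otherwise, $h$ denotes the last coordinate and $C=\{h\le0\}$.

In the next example, one mapping pushes the iterate out of $C$ by about $\lambda_n^2\|x_n\|$. The other converts this infeasibility into a step of about $\lambda_n^3\|x_n\|$ away from the solution.

**Theorem 3.4.** *Let $L>\mu$, $m=2$ and $\beta_{1,n}=\beta_{2,n}=\lambda_n/2$. Suppose that A4 holds and*
$$\lambda_n\to0,\qquad\lambda_{n+1}-\lambda_n=o(\lambda_n^3),\qquad\alpha_n=O(\lambda_n^3).$$
*There is $c>0$ with the following property. For every sufficiently large $n_0$, there are data satisfying Assumption 1, with $H_1=\mathbb R^3$ and $L$-Lipschitz mappings, and a run of Algorithm 1 such that*
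$$\|x_n\|\ge\prod_{j=n_0}^{n-1}(1+c\lambda_j^3)\longrightarrow\infty.$$
*If $\alpha_n=o(\lambda_n^3)$, one may take $g=0$.*

*Proof.* Write $x=(v,w,h)$. Take $H_2=H_3=D=\mathbb R$, $Ax=w$, $B=0$, $S_i=0$, $g_2=0$, $t_{n_0}=0$ and $\gamma_n=1$. Then $a_n=(v_n,0,0)$ whenever $h_n\ge0$.

Choose $\tau>0$ so small that $\ell(1+2\tau)\le L$ and
$$\iota\ell(1+\delta\ell\tau^2)<\mu(1+\delta^2\ell^2\tau^2)<\ell(1+\delta\ell\tau^2).\tag{11}$$
Put
$$\varepsilon=\frac{\iota\tau(1+\delta\ell\tau^2)}{8(1+\tau^2)},\qquad c=\frac{\varepsilon^2}{8},\qquad \underline v_n=\prod_{j=n_0}^{n-1}(1+c\lambda_j^3).$$
Since $\sum\alpha_n=\infty$, we have $\underline v_n\to\infty$. Let $g_1x=kx$, with $k\in[0,1)$ chosen so that $(1-k)\alpha_n\le\varepsilon^2\lambda_n^3/16$ for large $n$. If $\alpha_n=o(\lambda_n^3)$, then $k=0$ will do.

*The mappings.* Choose a positive nonincreasing $C^1$ function $e$ on $\mathbb R$ with $|e'|\le\tau/2$ and $e(\underline v_n)\le\lambda_n^3$ for all $n\ge n_0$. Define
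$$Fx=(h-w,v,-v),\qquad T_1x=\psi(\|x\|_\infty)Fx,\qquad T_2x=\ell\bigl(-\tau h_+,0,h-e(v)\bigr),$$
where the positive function $\psi$ is specified below. Since $F$ is skew, $T_1$ is pseudomonotone. The mapping $T_2$ is $L$-Lipschitz, and $(0,0)\in\Omega$.

To see that $T_2$ is pseudomonotone, consider $f(s)=\ell^{-1}\langle T_2(x+s\xi),\xi\rangle$. If $\xi_3=0$, then $f$ is constant. Otherwise $f$ can vanish only at a point of the line where $h>0$ and $\xi_1=(h-e)\xi_3/(\tau h)$. At such a point,
$$f'=\xi_3^2\Bigl(\frac eh+\frac{|e'|(h-e)}{\tau h}\Bigr)\ge\frac{\xi_3^2e}{2h}>0.$$
Hence $f(0)\ge0$ implies $f(1)\ge0$, as required.

*The orbit.* We first generate an orbit by using the value $\psi(\|x_n\|_\infty)=\varepsilon\lambda_n/\delta$ and the step $\Upsilon=1$ for $T_1$. No other value of $\psi$ affects (4). Start at $(1,0,\varepsilon\lambda_{n_0}^2/4)$. We show by induction that
$$v_n\ge\underline v_n,\qquad\tfrac18\varepsilon\lambda_n^2v_n\le h_n\le\tfrac12\varepsilon\lambda_n^2v_n,\qquad|w_n|\le\tfrac12\varepsilon\lambda_n^2v_n.\tag{12}$$
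We omit the index $n$. All $o(1)$ terms are uniform under (12) as $n_0\to\infty$.

For $T_1$ we have $d=(\varepsilon\lambda(h-w),\varepsilon\lambda v,h)$. Hence $Fz=v(\varepsilon\lambda,1,-1)$ up to a factor $1+o(1)$ in each coordinate, and
$$\langle Fz,d\rangle=\langle Fx,d\rangle=(1+o(1))\varepsilon\lambda v^2.$$
For $T_2$ we have $d=h(-\delta\ell\tau,0,1)$, because $\delta\ell<1$. Along the search segment, $e\le\lambda^3=o(h)$. Thus (11) gives $\Upsilon=\iota$, and $T_2y=(1-\iota)\ell h(-\tau,0,1+o(1))$.

By (4), again up to factors $1+o(1)$ in the coordinates,
$$U_{T_1}x-x=\tfrac12\varepsilon\lambda v(-\varepsilon\lambda,-1,1),\qquad U_{T_2}x-x=8\varepsilon h(1,0,-1/\tau).$$
Steps 3 and 4 therefore give
$$h_{n+1}=(\tfrac14+o(1))\varepsilon\lambda^2v,\qquad w_{n+1}=-(\tfrac14+o(1))\varepsilon\lambda^2v.$$
Since $8\varepsilon h\ge\varepsilon^2\lambda^2v$, they also give $v_{n+1}/v=1+O(\lambda^3)$ and
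$$\frac{v_{n+1}}v\ge1+(\tfrac14+o(1))\varepsilon^2\lambda^3-(1-k)\alpha\ge1+c\lambda^3.\tag{13}$$
As $\lambda_{n+1}/\lambda_n\to1$, this proves (12).

*The multiplier.* We have $\|x_n\|_\infty=v_n$. Let $\psi$ be constant on $[0,1]$ and affine on each $[v_n,v_{n+1}]$, with $\psi(v_n)=\varepsilon\lambda_n/\delta$. On that interval, (13) gives
$$\psi(r)+r|\psi'(r)|=O\bigl(\lambda_n+|\lambda_{n+1}-\lambda_n|\lambda_n^{-3}\bigr)=o(1).$$
So $T_1$ is $\mu$-Lipschitz for large $n_0$, and its search does accept $\Upsilon=1$. The orbit is therefore a run of Algorithm 1. □

The remaining examples use a single space $H$. We make them split equality problems by taking $H_1=H_2=H_3=H$, $A=B=I$, $D=C$, $S_i=T_i$, $g_2=g_1$ and equal starting points. Then $t_n=x_n$, and Algorithm 1 becomes
$$x_{n+1}=\alpha_ng_1x_n+(1-\alpha_n)\Bigl(\theta_nP_Cx_n+\sum_i\beta_{i,n}U_{T_i}x_n\Bigr).\tag{14}$$

**Corollary 3.5.** *Let $L>\mu$, $0<a\le1$, $b>0$, $m=2$, $\alpha_n=n^{-a}$ and $\beta_{1,n}=\beta_{2,n}=n^{-b}/2$. Algorithm 1 succeeds for all data satisfying Assumption 1 with $L$-Lipschitz mappings, all starting points and all $n_0\ge2$ if and only if*
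$$a/3<b<a.$$

*Proof.* Theorem 3.3(iii) gives sufficiency, and Theorem 3.4 excludes $b\le a/3$. For $b\ge a$, take $H=C=\mathbb R$, $T_ix=\mu x$, $g_1\equiv1$ and $x_{n_0}=1$. Then
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\delta\mu\lambda_n)x_n\ge\alpha_n+(1-\alpha_n)^2x_n.$$
Hence $x_n\ge1/2$ for all $n$, while the only solution is $0$. □

At the endpoint $b=a/3$, our example uses a contraction constant close to $1$. Below the endpoint, a constant anchor and monotone mappings suffice.

**Theorem 3.6.** *In the setting of Corollary 3.5, let $b<a/3$. For every sufficiently large $n_0$, there are two monotone $L$-Lipschitz mappings on $\mathbb R^4$ with a common solution, and a constant mapping $g_1$ with value in $C$, such that (14) has an orbit tending to infinity.*

*Proof.* Write $x=(u,v,w,h)$. Fix $\ell'\in(\ell,L)$, and put $\tau=L-\ell'$, $r=(a-3b)/5$, $v_n=n^r$ and $h_n=n^{-2b-2r}$. For large $n$, define positive numbers $\varepsilon_n,\nu_n,\sigma_n$ by
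$$v_{n+1}=(1-\alpha_n)(v_n+\iota\delta\lambda_n\varepsilon_n),\qquad h_{n+1}=(1-\alpha_n)\lambda_n(h_n+\iota\delta\nu_n),\tag{15}$$
$$\kappa(1-\kappa)\sigma_n^2=\nu_n^2+\nu_nh_n/\delta.\tag{16}$$
Then $\varepsilon_n\asymp n^{-2b-4r}$ and $\nu_n\asymp\sigma_n\asymp n^{-b-2r}$. In particular,
$$\sigma_n^2=o(\varepsilon_nv_n),\qquad\varepsilon_nv_n=o(h_n),\qquad\varepsilon_n+h_n=o(\sigma_n).\tag{17}$$

Each $f\in\{\varepsilon,\nu,\sigma,h\}$ is a negative power of $n$ times an analytic function of finitely many negative powers of $n$, positive at the origin. As a function of real $n$, it therefore satisfies $-f'\asymp f/n$. For $n\ge n'\ge n_0$ and $\vartheta=1-n'/n$, it follows that
$$f_{n'}-f_n\asymp f_{n'}\vartheta,\qquad v_n-v_{n'}\ge rv_{n'}\vartheta.\tag{18}$$

Put $x_n=(1,v_n,0,h_n)$ and $d_n=(0,-\delta\varepsilon_n,\delta\sigma_n,h_n)$. Prescribe $G0=0$ and, for $j\in\{0,\iota,1\}$,
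$$G(x_n-jd_n)=\bigl(\tau m_jh_n,\,-\varepsilon_n,\,(1-j\delta\ell)\sigma_n,\,-\nu_n\bigr),$$
where $m_0=m_1=1$ and $m_\iota=1-\iota$. We check (2), which also shows that these prescriptions are consistent. All estimates are uniform as $n_0\to\infty$.

For the pair $0$ and $P=x_n-jd_n$, (17) gives $\langle GP,P\rangle=(\tau m_j+o(1))h_n$ and $\|GP\|^2=o(h_n)$. Thus (2) holds.

For the pair $x_n-jd_n$ and $x_{n'}-j'd_{n'}$, with $n\ge n'$, denote differences by $\Delta$ and set
$$Q=(\varepsilon_{n'}-\varepsilon_n)(v_n-v_{n'}),\qquad \Delta w=-\delta(j\sigma_n-j'\sigma_{n'}),\qquad E=Q+(\Delta w)^2.$$
By (17) and (18), $f_n-f_{n'}=o(\sqrt E)$ for each of the four sequences $f$. If $j\ne j'$, then also
$$\sigma_{n'}=O(|\Delta w|+|\sigma_n-\sigma_{n'}|)=O(\sqrt E),$$
so $\varepsilon$ and $h$ are themselves $o(\sqrt E)$ at both indices. In either case,
$$\Delta P=(0,v_n-v_{n'},\Delta w,0)+o(\sqrt E),\qquad\Delta G=(0,0,\ell\Delta w,0)+o(\sqrt E).$$
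The second coordinate of $\Delta G$ is exactly $\varepsilon_{n'}-\varepsilon_n$. Hence
$$\ell'\langle\Delta G,\Delta P\rangle-\|\Delta G\|^2=\ell'Q+\ell(\ell'-\ell)(\Delta w)^2+o(E)\ge0.$$

Extend $G$ by Lemma 2.3. Put $T_1x=Gx+\tau(-h,0,0,u-1)$ and $T_2=\Sigma T_1\Sigma$, where $\Sigma$ reverses the sign of $w$. Both mappings are monotone and $L$-Lipschitz. Since $T_i0=(0,0,0,-\tau)$, the origin is a common solution.

For $T_1$ at $x_n$, the search direction is $d_n$. For $\Upsilon\in\{1,\iota\}$, the left side of (3) is $\Upsilon\ell\delta^2\sigma_n^2$, while $\|d_n\|^2=(1+o(1))\delta^2\sigma_n^2$. So $\Upsilon=\iota$ and $T_1y=(0,-\varepsilon_n,\kappa\sigma_n,-\nu_n)$. By (16), $\langle T_1y,d_n\rangle=\delta\|T_1y\|^2$. Therefore
$$\tfrac12(U_{T_1}x_n+U_{T_2}x_n)=(1,v_n+\iota\delta\varepsilon_n,0,h_n+\iota\delta\nu_n).$$
With $g_1\equiv(1,0,0,0)$, equations (15) say that $\{x_n\}$ satisfies (14). □

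### 3.3. Constant weights and non-Lipschitz mappings

Constant weights satisfy the hypotheses of [1]. The next result shows that the constant $\mu$ in Theorem 3.3(ii) is optimal for every such choice with $m=2$.

**Theorem 3.7.** *Let $L>\mu$, and let $\theta,\beta_+,\beta_-$ be positive constant weights with sum $1$. There are affine monotone $L$-Lipschitz mappings $T_\pm$ on $\mathbb R^3$ with unique common solution $0$, a constant mapping $g_1$ with value in $C$, a point $\bar x\notin C$, and a convex body $\mathcal K$ meeting $C$, with the following property. For every $\{\alpha_n\}$ satisfying A4, every orbit of (14) starting in $\mathcal K$ converges to $\bar x$.*

*Proof.* For $x=(u,w,h)$, put
$$T_\pm x=\ell(w\pm\sigma u)(\pm\sigma,1,0)+\tau(-h,0,u-1).$$
We choose first $\tau>0$ and then $\sigma>0$ small. These mappings are monotone, with Lipschitz constant at most $\ell(1+\sigma^2)+\tau\le L$. Moreover,
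$$VI(C,T_\pm)=\{w=\mp\sigma u,\ u\le1,\ h=0\},$$
so the only common solution is $0$.

Use the coordinates $x=(1-\sigma^2\xi,\sigma\omega,\sigma^2\eta)$, on a compact subset of $\{\xi>0,\ |\omega|<1,\ \eta\ge0\}$. With $m_\pm=\omega\pm u$,
$$T_\pm x=\bigl(\sigma^2(\pm\ell m_\pm-\tau\eta),\ \sigma\ell m_\pm,\ -\sigma^2\tau\xi\bigr),$$
$$d=\bigl(\delta\sigma^2(\pm\ell m_\pm-\tau\eta),\ \delta\sigma\ell m_\pm,\ \sigma^2\eta\bigr).$$
As $\sigma\to0$, the middle coordinates dominate. Hence $\Upsilon=\iota$, and the coefficient in (4) tends to $c=\iota\delta/\kappa$. After cancellation of $\sigma^2$, this coefficient is smooth in $(\sigma,\xi,\omega,\eta)$ up to $\sigma=0$.

Let $\lambda=1-\theta$ and $b(\omega)=\iota\delta\ell[\beta_+(1+\omega)+\beta_-(1-\omega)]$. In the new coordinates, $\Phi_\sigma=\theta P_C+\beta_+U_{T_+}+\beta_-U_{T_-}$ converges in $C^1$ to the affine mapping $\Phi_0$ given by
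$$\begin{aligned}
\xi^+&=\xi-c\lambda\tau(1-\iota)\eta+b(\omega),\\
\omega^+&=\omega-\iota\delta\ell(\lambda\omega+\beta_+-\beta_-),\\
\eta^+&=c\lambda\tau\xi+\lambda(1-c\iota\delta\tau^2)\eta+c\tau b(\omega).
\end{aligned}$$
Its fixed point satisfies $\bar\omega=(\beta_--\beta_+)/\lambda\in(-1,1)$, $\bar\eta\asymp\tau^{-1}$ and $\bar\xi\asymp\tau^{-2}$ as $\tau\to0$.

The $(\xi,\eta)$ block $M$ of the linear part tends to $\operatorname{diag}(1,\lambda)$, and $\det(I-M)=c^2\lambda^2\tau^2(1-\iota)>0$. Fix $\tau$ so small that $4\bar\eta<\bar\xi$, $c\iota\delta\tau^2<1$, and $M$ has eigenvalues in $(0,1)$ with an eigenvector matrix $P$ satisfying $\|P\|,\|P^{-1}\|\le2$. For large $N$, the mapping $\Phi_0$ is a contraction in the norm
$$\|(\xi,\omega,\eta)\|_*=\|P^{-1}(\xi,\eta)\|+N|\omega|.$$

Let $\mathcal K$ be the closed ball of radius $2\bar\eta$ about the fixed point, intersected with $\{\eta\ge0\}$. It contains the feasible point $(\bar\xi,\bar\omega,0)$. For large $N$, we have $\xi>0$ and $|\omega|<1$ on $\mathcal K$. Thus $\eta^+>0$ there, and $\Phi_0$ maps $\mathcal K$ into its interior.

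For small $\sigma$, the mapping $\Phi_\sigma$ is also a contraction of $\mathcal K$ into its interior, with some constant $q<1$. Its fixed point $\bar x$ lies outside $C$. Let $g_1$ be constantly equal to the feasible point above. Orbits stay in $\mathcal K$ and satisfy $\|x_{n+1}-\bar x\|_*\le q\|x_n-\bar x\|_*+O(\alpha_n)$, so they converge to $\bar x$. □

**Theorem 3.8.** *Let $m\ge1$, and let $\alpha_n,\beta_{i,n}$ be any sequences satisfying A4 and A7.*

*(i) There is a $C^\infty$ pseudomonotone mapping $T$ on $\mathbb R^2$ with $VI(C,T)\ne\emptyset$ such that (14), with all $T_i=T$ and $g_1=0$, has an orbit tending to infinity.*

*(ii) If $\lambda_n\to0$ and $\alpha_n/\lambda_n\to0$, there is such an orbit for a bounded, globally uniformly continuous pseudomonotone $T$ and a constant $g_1$. It starts at the intended limit itself.*

*Proof.* Let $\varphi$ be continuous, nondecreasing and zero on $(-\infty,0]$, and put $F(v,h)=-(\varphi(h),1)$. Then $VI(C,F)=\{h=0\}$. Pseudomonotonicity of $F$ means that
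$$\varphi(h)\Delta v+\Delta h\le0\quad\Longrightarrow\quad\varphi(h+\Delta h)\Delta v+\Delta h\le0.$$
This is clear if $\Delta v,\Delta h\le0$. Otherwise the premise forces $\Delta v\,\Delta h\le0$, and the implication follows because $\varphi$ is nondecreasing.

(i) Take $\varphi$ smooth and equal to $1$ on $[1,\infty)$. We construct $T=\psi(h)F$ with $\psi>0$, starting from $(0,1/(1-\iota))$. Given $x_n$ with $(1-\iota)h_n\ge1$, prescribe $\psi(h_n)=\psi((1-\iota)h_n)=N_n$. Then $d=(-\delta N_n,h_n)$.

At $\Upsilon=1$, the left side of (3) is at least $N_n(\delta N_n-h_n)$. Since $\delta\mu<1$, the test fails for large $N_n$. At $\Upsilon=\iota$, the left side is zero. Hence
$$h_{n+1}=(1-\alpha_n)\lambda_n\bigl(h_n+\tfrac\iota2(\delta N_n-h_n)\bigr).$$
Choose $N_n$ so large that also $(1-\iota)h_{n+1}\ge h_n+1$. The points at which $\psi$ is prescribed are distinct and tend to infinity, so a smooth positive interpolant exists.

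(ii) Take $T=F$, $g_1\equiv(0,1)$ and $x_{n_0}=0$. On $[0,\infty)$, let $\varphi$ be the least concave majorant of the functions
$$\min\{1,h^{1/4}\},\qquad\min\{1,(\alpha_n/\lambda_n)^{1/4}\}\cdot\min\{1,h/\alpha_{n-1}\}\quad(n>n_0).$$
Their supremum is at most $1$ and tends to zero as $h\to0$. Hence $\varphi\le1$ is nondecreasing and uniformly continuous, with $\varphi(0)=0$.

At a point with $h\ge0$, put $\varphi_y=\varphi((1-\Upsilon)h)$. Then $d=(-\delta\varphi(h),h)$ and
$$U_Tx=x+s(\varphi_y,1),\qquad s=\frac{\Upsilon(\delta\varphi(h)\varphi_y-h)_+}{1+\varphi_y^2}\in[0,\delta].$$
Thus $\alpha_n\le h_{n+1}\le\alpha_n+\lambda_n(h_n+\delta)$, and $h_n\to0$.

For small $h>0$ we have $h\le\varphi(h)^4$, so (3) fails at $\Upsilon=1$. Concavity gives $\varphi_y\ge(1-\Upsilon)\varphi(h)$, so (3) holds whenever $\Upsilon\le\delta\mu$. Consequently $\iota\delta\mu\le\Upsilon\le\iota$, and $s\varphi_y\ge c\,\varphi(h)^3$ for some $c>0$. For large $n$,
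$$v_{n+1}\ge(1-\alpha_n)\bigl(v_n+c\,\alpha_n(\lambda_n/\alpha_n)^{1/4}\bigr).$$
Since $\lambda_n/\alpha_n\to\infty$ and $\sum\alpha_n=\infty$, we conclude that $v_n\to\infty$. □

## 4. Application

### 4.1. Split Variational Inequality Problem

This is the case $H_2=H_3$ and $B=I$. The examples in Theorems 3.6–3.8 have this form, so Corollary 4.1 of [1] also fails as stated. Theorem 3.3 with $B=I$ replaces it.

### 4.2. Split Equality Zero Point Problem

If $C=H_1$ and $D=H_2$, then Algorithms 1 and 2 coincide. Theorem 3.3(i) therefore confirms Corollary 4.2 of [1], under weaker conditions on the weights.

**Corollary 4.1.** *Let Assumption 1 hold with $C=H_1$ and $D=H_2$. If $\inf\theta_n>0$, $\inf_{i,n}\beta_{i,n}/\lambda_n>0$ and $\alpha_n/\lambda_n\to0$, then every run of Algorithm 1 succeeds.*

## 5. Numerical Example

The failure for constant weights can be checked by hand.

**Example 5.1.** Take $\iota=0.5$, $\mu=0.9$, $\delta=1$, three weights equal to $1/3$, $C=\{h\le0\}\subset\mathbb R^3$ and
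$$T_\pm(u,w,h)=\bigl(u\pm w-4.5h,\ w\pm u,\ 4.5(u-11)\bigr).$$
These mappings are monotone, and their only common solution is $0$. At $x=(9,0,2)$, we have $T_\pm x=(0,\pm9,-9)$ and $d=(0,\pm9,2)$. The test (3) reads $81\Upsilon\le76.5$, so $\Upsilon=0.5$. Then
$$y=(9,\mp4.5,1),\qquad T_\pm y=(0,\pm4.5,-9),\qquad U_{T_\pm}x=(9,\mp0.5,3).$$
Both half-spaces exclude the solution, since $\langle T_\pm y,0-y\rangle=29.25>0$. The mean of the two projections and $P_Cx=(9,0,0)$ is $x$. With $g_1\equiv x$, the orbit starting at this infeasible point stays there forever.

## 6. Conclusions

For Lipschitz mappings, searching from infeasible iterates creates a relative error of order $\lambda_n^3$ per step, and this order is attained. The viscosity term must dominate that error, while the half-space steps must dominate the viscosity term. For power sequences and $L>\mu$, this gives exactly the range $a/3<b<a$. On the full class of [1], no choice of weights is enough, but starting the search at a feasible point is.

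These limits concern Algorithm 1 and are not lower bounds for other methods. We have not decided the endpoint $b=a/3$ for monotone mappings.
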